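# A Dimension-Free Existence Theorem for the Multivariate Density Surrogate with Weakly Coupled Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Lindquist represent the predicted density of a $d$-dimensional Bayesian filter as $\theta/q$, where $\theta$ is a prior and the polynomial $q$ is fitted to $(2n+1)^d$ power moments. Their main theorem asserts that this surrogate always exists and that $q$ has a positive definite Gram matrix. For $d\ge3$ this is false without a further hypothesis. We prove it in every dimension for product priors and weakly coupled moments. It suffices that a weighted sum of the joint cumulants involving any one coordinate be small. The bound depends only on univariate data, so the total coupling may grow linearly with $d$. The result extends to priors with weak bounded couplings. For product priors and weak couplings on a graph of bounded degree, the surrogate can be computed to uniform relative error $\varepsilon$ in $(d/\varepsilon)^{O(1)}$ operations, with $n$ fixed. For local models whose drift is small relative to independent noise, the hypothesis holds at every filtering step.

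## I. Introduction

A non-Gaussian Bayesian filter must compress its predicted density into finitely many parameters at every step. One possibility is to retain power moments and convert them into a quadrature rule [8] or a density. Following Georgiou and Lindquist [3], Wu and Lindquist [1], [2] choose the density closest to a prior $\theta$ in the Kullback–Leibler sense. Theorem 4.7 of [1] states that for every prior and all feasible moments on $\mathbb R^d$ there is a unique minimizer $\theta/q$, where $q$ has a positive definite Gram matrix.

There are two obstacles to this statement. First, for $d\ge3$ the function $1/q$ can be integrable across a zero of $q$, and the moment equations may then have no solution. This was known to Lang and McClellan [4]. Second, a positive polynomial in several variables need not be a sum of squares [20], so Theorem 4.1 of [1] does not supply the Gram matrix.

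Earlier work treats the first obstacle in two ways. On compact domains, Karlsson, Lindquist and Ringh [5], [6] obtain a rational solution when $1/q$ is nonintegrable for every boundary polynomial, and otherwise admit a singular measure. Zhu and Zorzi [7] change the criterion and raise the denominator to a power that grows with $d$. Neither approach shows that the original surrogate exists in high dimension, or avoids its exponentially many coefficients.

In this paper we keep the criterion, the degree and the moments of [1]. We prove existence, uniqueness and the Gram representation under a weak coupling condition imposed on each coordinate separately. The condition does not become more restrictive as $d$ grows, provided the univariate data stay fixed. We know of no earlier result of this kind for the rational surrogate. Local weak dependence is also the setting in which Rebeschini and van Handel [9] obtained dimension-free bounds for particle filters.

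The proof solves the moment equations by a cluster expansion. Expansions have been used for inverse problems with exponential families [10]–[12]. Here the reciprocal of the density must lie in a tensor product of finite-dimensional spaces, which produces factorially many terms. Our main step is to show that they cancel down to an exponential bound. The tools are heaps of pieces [13], Galashin's tubings [14] and Rota's formula for Möbius functions [16]. Our expansion of the reciprocal is closely related to the antipode formula for posets of Aguiar and Ardila [15].

Section II formulates the problem. Section III defines weak coupling and shows that some such hypothesis is needed. Section IV constructs the surrogate and proves the main result, Theorem 4.7. Section V bounds the error of a truncation computable in polynomial time. Section VI treats the filtering recursion, and Section VII discusses the choice of moments.

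## II. Problem formulation

Consider the system
$$x_{t+1}=f_t(x_t)+\eta_t,\qquad y_t=h_t(x_t)+\epsilon_t,\qquad x_t\in\mathbb R^d .$$
One step of the filter in [1] applies Bayes' rule to the current estimate, computes the moments of $f_t(x_t)+\eta_t$, and fits a surrogate to them. We concentrate on the last operation.

Fix $n\ge1$, and call the elements of $[d]=\{1,\dots,d\}$ *sites*. Let $V_i$ be the polynomials of degree at most $2n$ in $x_i$. Put $V_B=\bigotimes_{i\in B}V_i$ and $V=V_{[d]}$. The moments form a linear functional $\Sigma$ on $V$ with $\Sigma(1)=1$. A *Gram matrix* of $q\in V$ is a symmetric $\Lambda$ with $q=G^{\mathsf T}\Lambda G$, where $G=\bigotimes_i(1,x_i,\dots,x_i^n)^{\mathsf T}$.

The problem is to find a density $\rho$ that minimizes
$$\mathbb{KL}(\theta\|\rho)=\int\theta\log\frac\theta\rho\quad\text{subject to}\quad\int p\rho=\Sigma(p),\quad p\in V. \tag{1}$$
Its dual functional is $\mathbb J(q)=\Sigma(q)-\int\theta\log q$, defined for nonnegative $q\in V$.

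Except in Section IV-F, we take $\theta=\prod_i\theta_i(x_i)$, where the $\theta_i$ are positive densities with $\int\theta_i\log(1+x^2)<\infty$. The following elementary lemma shows that the univariate problem is solvable for a sufficiently wide prior, for example a Gaussian one.

**Lemma 2.1.** Let $d=1$, and let $\Sigma$ come from a density with finite moments up to order $2n$. Let $\vartheta$ be a positive continuous density with $\int\vartheta\log(1+x^2)<\infty$, and put $\theta=s^{-1}\vartheta(\cdot/s)$. For all large $s$ there is a strictly positive $q$ of degree exactly $2n$ such that $\theta/q$ has moments $\Sigma$.

*Proof.* The set $\{q\ge0:\Sigma(q)=1\}$ is compact. By Fatou's lemma, $\int\theta\log q$ attains its maximum on it at some $q$. Members of degree at most $2n-2$ have value at most $(2n-2)\log s+O(1)$. The member $q^*\propto(1+x^2)^n$ has value at least $2n\log s-O(1)$. Hence $\deg q=2n$ for large $s$.

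Differentiating from $q$ towards $q^*$ gives $\int\theta q^*/q\le1$, by monotone convergence. This excludes real zeros of $q$, so $q$ is interior to the cone of nonnegative polynomials. Therefore $\int p\theta/q$ is a constant multiple of $\Sigma(p)$. Taking $p=q$ shows that the constant is 1. ∎

## III. Weakly coupled moments and the question of existence

For each site, fix a strictly positive $q_i$ of degree exactly $2n$ such that $\rho_i^0=\theta_i/q_i$ is a probability density. We say that $q_i$ is *matched* to a density $\rho_i$ if $\rho_i^0$ and $\rho_i$ have the same moments up to order $2n$. Put $q^0=\prod q_i$ and $\rho^0=\prod\rho_i^0$.

The space $U_i=\{p/q_i:p\in V_i\}$ consists of bounded functions and contains 1. Choose a basis $e_{i0}=1,e_{i1},\dots,e_{i,2n}$ with $|e_{ij}|\le1$. On $U_B=\bigotimes_{i\in B}U_i$, let $\|\cdot\|$ be the $\ell^1$ norm of the coefficients in the product basis. It dominates the supremum norm. Write $U=U_{[d]}$.

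Let $P_i$ be the orthogonal projection of $L^2(\theta_i)$ onto $U_i$, and let $P=\bigotimes P_i$. With $e^*_{ij}\in U_i$ the dual basis in $L^2(\theta_i)$, define
$$\lambda=\max_i\sup_{k,\,j_1,\dots,j_k}\|P_i(e_{ij_1}\cdots e_{ij_k})\|,\qquad \ell=\max_i\sum_j\|e_{ij}^*\|_\infty .$$
Since $\|P_ih\|\le\ell\|h\|_\infty$, we have $1\le\lambda\le\ell<\infty$. Both constants are univariate. They are bounded independently of $d$ if, for instance, the univariate data come from a fixed finite list.

The *representer* of a functional $\Phi$ on $V_B$ is the unique $g\in U_B$ with $\Phi(p)=\int pg\rho^0$. Its coefficients are $\Phi(\prod_{i\in B}q_ie^*_{ij_i})$. Let $g$ be the representer of $\Sigma$. If $c>0$ and $u\in U$ is bounded below by a positive number, then $c\rho^0/u$ has moments $\Sigma$ exactly when
$$P(1/u)=g/c. \tag{2}$$

For weights $w_B$ indexed by nonempty sets of sites, define the *polymer sum*
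$$Z_S(w)=\sum_{\substack{\{B_1,\dots,B_k\}\text{ pairwise}\\ \text{disjoint subsets of }S}}w_{B_1}\cdots w_{B_k},\qquad Z=Z_{[d]}.$$
The empty family contributes 1.

**Definition 3.1.** The moments $\Sigma$ are *weakly coupled* if $g=cZ(\kappa)$ for some $c>0$ and some $\kappa_B\in U_B$ with
$$\|\kappa\|_*:=\max_i\sum_{B\ni i}(100\lambda)^{|B|}\|\kappa_B\|\le1. \tag{3}$$

There is a canonical choice of $\kappa$. Suppose that the $q_i$ are matched to the marginals. For $|B|\ge2$, let $\kappa_B$ represent the functional that sends $\prod_{i\in B}p_i$ to the joint cumulant of the variables $p_i(x_i)$, and put $\kappa_{\{i\}}=0$. Each marginal has representer 1, so the moment–cumulant formula reads $g=Z(\kappa)$. Condition (3) then bounds the cumulants that involve any one coordinate.

Under (3), the sum $\sum_B\|\kappa_B\|$ may be proportional to $d$, and $\sup g/\inf g$ may be exponentially large. Thus (2) need not be a uniformly small perturbation of $P(1/u)=1$.

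*Example.* Let $\theta_i$ be standard Cauchy and $q_i\propto(1+x_i^2)^n$. Then $t_i=2\arctan x_i$ is uniform under $\theta_i$, and $U_i$ has the basis $1,\cos kt_i,\sin kt_i$ for $1\le k\le n$. The coefficient norm is submultiplicative and $P_i$ truncates Fourier series. Hence $\lambda=1$ for all $n$ and $d$.

The next proposition adapts the example of Lang and McClellan, as presented in [5, Example 3.7]. It refutes the unrestricted statement in [1]. It also shows that, in the Cauchy example, the right side of (3) cannot be increased beyond an absolute constant.

**Proposition 3.2.** In the Cauchy example, for all $d\ge3$ and $n\ge1$, there is a density whose moments are matched by no $\theta/q$ with $0\le q\in V$. Its representer is $c(1+\kappa_{\{1,2,3\}})$ with $\|\kappa_{\{1,2,3\}}\|\le26$.

*Proof.* Let $u_*=3-\sum_{i\le3}\cos nt_i$. Then $\int\theta/u_*<\infty$. Let $\mu$ be the uniform probability measure on the zero set of $u_*$ in the torus. Define
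$$\Sigma(q^0v)=c_1\Big(\int v\,\theta/u_*+\int v\,d\mu\Big),\qquad v\in U,$$
with $c_1$ chosen so that $\Sigma(1)=1$.

This functional is strictly positive on nonzero nonnegative polynomials. By duality it is interior to the closure of the convex cone of moment functionals of nonnegative functions. It therefore belongs to that cone.

The defining measure is invariant under $t_i\mapsto-t_i$ and $t_i\mapsto t_i+2\pi/n$ for $i\le3$, and is uniform in the other variables. So $g$ is a combination of the functions $\prod_{i\in A}\cos nt_i$ with $A\subseteq\{1,2,3\}$. Each coefficient is at most $2^{|A|}$ times the constant term in modulus, which gives the bound 26.

Suppose that $\theta/q$ has moments $\Sigma$, and put $u=c_1q/q^0$. Then
$$\int v\,\theta/u=\int v\,\theta/u_*+\int v\,d\mu,\qquad v\in U.$$
Taking $v=u_*$ and $v=u$ gives $\int\theta\,(u_*/u+u/u_*)\le2$, so $u=u_*$. Taking $v=1$ gives a contradiction. ∎

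## IV. Parametrization of the density surrogate by a cluster expansion

### A. Polymer sums and heaps

We begin with a standard induction from the theory of polymer systems [17].

**Lemma 4.1.** Let $w_B$ lie in a commutative unital Banach algebra, with $\sum_{B\ni i}2^{|B|}\|w_B\|\le1$ for all $i$. Then every $Z_S$ is invertible, and
$$\|Z_S/Z_{S\setminus i}-1\|\le\tfrac12,\qquad\|Z_{S\setminus X}/Z_S\|\le2^{|X|}.$$

*Proof.* We have
$$Z_S=Z_{S\setminus i}+\sum_{i\in B\subseteq S}w_BZ_{S\setminus B}. \tag{4}$$
By induction on $|S|$, $\|Z_{S\setminus B}/Z_{S\setminus i}\|\le2^{|B|-1}$. This gives the first bound, hence invertibility and $\|Z_{S\setminus i}/Z_S\|\le2$. The second bound follows by removing one site at a time. ∎

Consider an alphabet in which each letter $a$ has a nonempty base $B_a\subseteq[d]$. A *heap* $H$ is a finite set of pieces labeled by letters, together with an acyclic orientation of the graph that joins distinct pieces with intersecting bases. Heaps are taken up to isomorphism. Pieces with the same letter are totally ordered, so there are no nontrivial automorphisms.

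Connectedness refers to the underlying graph, and connected heaps are nonempty. The support $\operatorname{supp}H$ is the union of the bases, and the size is $s(H)=\sum_{a\in H}|B_a|$.

We use the inversion formula of Cartier, Foata and Viennot [13]. For commuting formal weights $\omega_a$, with $\omega^H=\prod_{a\in H}\omega_a$, it states that
$$\sum_H\omega^H=\Big(\sum_{D}\prod_{a\in D}(-\omega_a)\Big)^{-1}, \tag{5}$$
where $D$ runs over the sets of letters with pairwise disjoint bases.

**Lemma 4.2.** Let the alphabet be finite and $\omega_a\ge0$.

(i) If $\sum_{a:\,i\in B_a}2^{|B_a|}\omega_a\le1$ for all $i$, then
$$\sum_{H\text{ connected},\ i\in\operatorname{supp}H}2^{-|\operatorname{supp}H|}\omega^H\le\tfrac12 .$$

(ii) If $R\ge1$ and $\sum_{a:\,i\in B_a}(4R)^{|B_a|}\omega_a\le1$ for all $i$, then $\sum_\Gamma R^{|\operatorname{supp}\Gamma|}\omega^\Gamma\le\frac12$. Here $\Gamma$ runs over the connected sets of distinct letters whose support contains $i$.

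*Proof.* Let $Y_S$ be the sum of $\omega^H$ over all heaps supported in $S$. Replace $\omega$ by $z\omega$. By Lemma 4.1, the corresponding denominator in (5) has no zero for $|z|\le1$. Hence $Y_S<\infty$, and the same lemma gives $Y_{S\setminus j}\ge Y_S/2$. Splitting off the component that covers $i$, we obtain
$$\tfrac12Y_{[d]}\ge Y_{[d]}-Y_{[d]\setminus i}=\sum_H\omega^HY_{[d]\setminus\operatorname{supp}H}\ge Y_{[d]}\sum_H2^{-|\operatorname{supp}H|}\omega^H .$$
This proves (i). For (ii), apply (i) to the weights $(2R)^{|B_a|}\omega_a$. Every $\Gamma$ underlies at least one connected heap. ∎

### B. A formal solution of the moment equations

Now take the nonempty subsets of $[d]$ as letters. A *face* of a heap $H$ is a partition $\pi$ of its pieces into connected blocks such that contracting the blocks, and deleting loops, leaves an acyclic directed graph. Each block is itself a heap.

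For connected $H$, define $v_H\in U_{\operatorname{supp}H}$ recursively. If $H$ is a single piece $B$, put $v_H=\kappa_B$. Otherwise put
$$v_H=-P\sum_{\text{faces }\pi\ne\{H\}}\ \prod_{T\in\pi}v_T. \tag{6}$$
Let $\varphi_H=\sum_\pi\prod_{T\in\pi}v_T$, summed over all faces. Then $P\varphi_H=\kappa_B$ for a single piece $B$, and $P\varphi_H=0$ otherwise. Set
$$w_X(z)=-\sum_{\operatorname{supp}H=X}z^{s(H)}v_H,\qquad F_X(z)=\sum_{\operatorname{supp}H=X}z^{s(H)}\varphi_H,$$
where both sums are over connected heaps. Finally, put $u_S(z)=Z_S(w(z))$ and $u(z)=u_{[d]}(z)$.

**Lemma 4.3.** As formal power series in $z$,
$$1/u_S(z)=Z_S(F(z)),\qquad P\big(1/u_S(z)\big)=Z_S\big((z^{|B|}\kappa_B)_B\big).$$

*Proof.* Apply (5) to the alphabet whose letters are the connected heaps $T$ supported in $S$, with base $\operatorname{supp}T$ and weight $z^{s(T)}v_T$. This expresses $1/u_S(z)$ as a sum over heaps of connected heaps.

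Such an object is equivalent to a heap together with a face. In one direction, open up the letters, and orient two overlapping pieces from different letters as those letters are oriented. In the other direction, contract the blocks.

The faces of a heap are chosen independently on its components, which gives the first identity. The second follows because $P$ is multiplicative on functions of disjoint sets of variables. ∎

### C. Convergence of the expansion

Let $H$ be connected. For $i\in\operatorname{supp}H$, the pieces whose base contains $i$ form a chain $L_i$. A *link* is a site $i$ together with two consecutive pieces of $L_i$. The set $E$ of links has cardinality
$$|E|=s(H)-|\operatorname{supp}H| .$$

By acyclicity, a block of a face meets each $L_i$ in an interval. Each block is therefore connected by its links. Consequently a face $\pi$ is determined by the set $E(\pi)$ of links inside its blocks, and $\pi$ refines $\pi'$ exactly when $E(\pi)\subseteq E(\pi')$.

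Define the *trees* of $H$ recursively. A single piece has only the empty tree. Otherwise a tree is a family $\tau=\{H\}\cup\bigcup_{T\in\pi}\tau_T$, where $\pi\ne\{H\}$ is a face and $\tau_T$ is a tree of $T$. Unfolding (6) gives
$$v_H=\sum_\tau(-1)^{|\tau|}\operatorname{val}(\tau). \tag{7}$$
To compute $\operatorname{val}(\tau)$, place $\kappa_{B_a}$ at each piece $a$. At each member of $\tau$, multiply the values of its children and apply $P$.

If one piece overlaps $m$ mutually disjoint pieces, there are at least $m!$ trees. We therefore have to use the signs in (7).

**Lemma 4.4.** Let $\mathcal A$ be a family of connected subsets of $H$ that contains $H$ and all singletons. Suppose that every component of the intersection of two members is a member. Then
$$\Big|\sum_{\text{trees }\tau\subseteq\mathcal A}(-1)^{|\tau|}\Big|\le2^{|E|}.$$

*Proof.* For $T\in\mathcal A$, let $\chi_T$ be the corresponding signed count of trees of $T$. Call a face *allowed* if all its blocks lie in $\mathcal A$, and put $\mu(\pi)=\prod_{T\in\pi}\chi_T$. By the recursive definition of trees, the sum of $\mu$ over the allowed faces of $T$ is 1 if $T$ is a singleton and 0 otherwise.

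The faces refining a face $\pi$ of $H$ are obtained by choosing a face of each block. Hence, for allowed $\pi$,
$$\sum_{\pi'\le\pi,\ \pi'\text{ allowed}}\mu(\pi')=\mathbf 1\{E(\pi)=\emptyset\}. \tag{8}$$

Given allowed faces $\pi$ and $\pi'$, partition $H$ into the components of the sets $T\cap T'$, where $T\in\pi$ and $T'\in\pi'$. A directed cycle among these components must stay in one $T$ and in one $T'$. Distinct components of $T\cap T'$ are not adjacent, so there is no such cycle. We obtain an allowed face with link set $E(\pi)\cap E(\pi')$.

It follows that for every $A\subseteq E$ there is a least allowed face $\bar A$ with $A\subseteq E(\bar A)$. The function
$$\pi\longmapsto\sum_{A:\ \bar A=\pi}(-1)^{|A|}$$
also satisfies (8), because its sum over $\pi'\le\pi$ is $\sum_{A\subseteq E(\pi)}(-1)^{|A|}$. The system (8) is triangular, so this function equals $\mu$. Taking $\pi=\{H\}$ proves the lemma. ∎

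**Lemma 4.5.** For every connected heap,
$$\|v_H\|\le(24\lambda)^{|E|}\prod_{a\in H}\|\kappa_{B_a}\|. \tag{9}$$
If (3) holds, then for every site $i$,
$$\sum_{H\text{ connected},\ i\in\operatorname{supp}H}2^{s(H)}\,12^{|\operatorname{supp}H|}\max\{\|v_H\|,\|\varphi_H\|_\infty\}\le\tfrac12. \tag{10}$$
Both statements also hold for complex $\kappa$.

*Proof.* Formula (7) is linear in the function placed at each piece. For (9) we may therefore assume that each piece carries a product of basis functions.

Let $\mathcal T_i$ be the set of bracketings of $L_i$. These are the families of intervals with at least two elements that are pairwise nested or disjoint and include $L_i$. If $|L_i|=1$, the only bracketing is the empty one. A tree induces the bracketing
$$\tau_i=\{T\cap L_i:\ T\in\tau,\ |T\cap L_i|\ge2\}.$$

Multiplication and $P$ act site by site. If only one child of $T$ meets $L_i$, its factor at site $i$ already lies in $U_i$ and is unchanged by $P_i$. Hence
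$$\operatorname{val}(\tau)=\bigotimes_i\operatorname{val}_i(\tau_i),\qquad\|\operatorname{val}_i(\sigma)\|\le\lambda^{|\sigma|},$$
where $\operatorname{val}_i(\sigma)$ is obtained by multiplying and projecting at each bracket of $\sigma$.

For $\sigma\in\mathcal T_i$, put $b_i(\sigma)=\sum_{\sigma'\supseteq\sigma}(-1)^{|\sigma'\setminus\sigma|}\operatorname{val}_i(\sigma')$. Every family between two bracketings is a bracketing. Inclusion–exclusion therefore gives $\operatorname{val}_i(\tau_i)=\sum_{\sigma\supseteq\tau_i}b_i(\sigma)$, and
$$v_H=\sum_{(\sigma_i)}\Big(\sum_{\tau:\ \tau_i\subseteq\sigma_i\ \forall i}(-1)^{|\tau|}\Big)\bigotimes_ib_i(\sigma_i). \tag{11}$$

Fix $(\sigma_i)$. Let $\mathcal A$ consist of the connected sets $T$ for which every $T\cap L_i$ belongs to $\sigma_i$ or has at most one element. This condition passes to intersections, because brackets are nested or disjoint. It passes to components, because the pieces of $L_i$ are pairwise adjacent. By Lemma 4.4, the inner sum in (11) has modulus at most $2^{|E|}$.

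Let $r=|L_i|$. Every bracketing is contained in a binary one. There are at most $4^{r-1}$ binary bracketings, each with $r-1$ brackets. Thus
$$\sum_\sigma\|b_i(\sigma)\|\le\sum_{\sigma'}(2\lambda)^{|\sigma'|}\le\big(4(1+2\lambda)\big)^{r-1}\le(12\lambda)^{r-1}.$$
Multiplying over the sites proves (9).

Since $\pi\mapsto E(\pi)$ is injective, (9) gives $\|\varphi_H\|_\infty\le(1+24\lambda)^{|E|}\prod_a\|\kappa_{B_a}\|$. With $\omega_B=(50\lambda)^{|B|}\|\kappa_B\|$, the summand in (10) is therefore at most $(12/25)^{|\operatorname{supp}H|}\omega^H$. Lemma 4.2(i) applies by (3). ∎

### D. A positive parametrization

The following certificate takes the place of Theorem 4.1 of [1]. It was suggested by the separability of high-temperature quantum Gibbs states, proved by Bakshi, Liu, Moitra and Tang [18].

**Theorem 4.6 (Positivstellensatz).** Let $w_X\in U_X$ be real, with $\sum_{X\ni i}2^{|X|}\|w_X\|\le1$ for all $i$. Then $Z(w)-2^{-d}$ is a nonnegative combination of products $\prod_i(1\pm e_{ij_i})$. In particular, $q^0Z(w)$ has a positive definite Gram matrix.

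*Proof.* Let $\mathcal K_S$ be the convex cone generated by these products over $i\in S$. The cones increase with $S$, and $\mathcal K_S\mathcal K_{S'}\subseteq\mathcal K_{S\cup S'}$ for disjoint $S,S'$. The identity
$$2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$$
shows that $1\pm\prod_{i\in X}e_{ij_i}\in\mathcal K_X$. Hence $\|w_X\|+w_X\in\mathcal K_X$.

We prove by induction on $|S|$ that $Z_S-\frac12Z_{S\setminus i}\in\mathcal K_S$ for $i\in S$. By (4), with sums over $i\in X\subseteq S$,
$$\begin{aligned}Z_S-\tfrac12Z_{S\setminus i}={}&\sum(\|w_X\|+w_X)Z_{S\setminus X}+\sum\|w_X\|\big(2^{|X|-1}Z_{S\setminus i}-Z_{S\setminus X}\big)\\&+\Big(\tfrac12-\sum2^{|X|-1}\|w_X\|\Big)Z_{S\setminus i}.\end{aligned}$$
Each term lies in $\mathcal K_S$ by repeated use of the induction hypothesis. Removing all sites in turn gives $Z-2^{-d}\in\mathcal K_{[d]}$.

Each $q_i(1\pm e_{ij})$ is a nonnegative univariate polynomial, so it has a positive semidefinite Gram matrix. Each $q_i$ has a positive definite one, since $q_i-\epsilon\sum_{k=0}^nx_i^{2k}\ge0$ for small $\epsilon>0$. Taking Kronecker products and adding completes the proof. ∎

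*Remark.* In [1], $\Lambda$ is also required to have the multilevel Hankel pattern of a moment matrix. Each element of $V_i$ has exactly one Hankel Gram matrix. If that of each $q_i$ is positive definite, choose the $e_{ij}$, $j\ge1$, small enough that those of $q_i(1\pm e_{ij})$ are positive semidefinite. The proof then gives $\Lambda\succ0$ with this pattern.

### E. Existence and uniqueness of the solution

**Theorem 4.7.** Let $d,n\ge1$, let $\theta$ be a product prior as in Section II, and let $\Sigma$ be weakly coupled.

(a) Problem (1) has a unique solution $\hat\rho=\theta/\hat q$. The polynomial $\hat q\in V$ is the unique minimizer of $\mathbb J$, and it is given by the convergent expansion $\hat q=q^0u(1)/c$.

(b) We have $\hat q=G^{\mathsf T}\hat\Lambda G$ for some $\hat\Lambda\succ0$. Moreover, $\hat q$ is a sum of products of nonnegative univariate polynomials.

(c) Under $\hat\rho$, the conditional density of $x_i$ given the other coordinates $x_{-i}$ lies between $\rho_i^0/3$ and $3\rho_i^0$. If two sets of moments have couplings with $\|\kappa\|_*,\|\kappa'\|_*\le\frac12$, then
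$$\sup_{i,x}\big|\log\hat\rho(x_i\mid x_{-i})-\log\hat\rho'(x_i\mid x_{-i})\big|\le4\|\kappa-\kappa'\|_* .$$

*Proof.* By (10), the series $w_X(z)$ converge absolutely for $|z|\le2$ and satisfy $\sum_{X\ni i}2^{|X|}\|w_X(z)\|\le1$. Apply Lemma 4.1 in the algebra of bounded functions. It shows that $1/u(z)$, and hence $P(1/u(z))$, is holomorphic for $|z|<2$. The identities of Lemma 4.3 therefore hold at $z=1$.

Theorem 4.6 gives $u(1)\ge2^{-d}$ and proves (b). By (2), $\hat\rho=\theta/\hat q$ has moments $\Sigma$.

Since $\hat q/q^0$ is bounded above and away from zero, $\mathbb{KL}(\theta\|\hat\rho)$ is finite. Every feasible $\rho$ satisfies $\int\rho\hat q=\Sigma(\hat q)=1$. With $\psi(r)=r-1-\log r$, we obtain
$$\mathbb{KL}(\theta\|\rho)-\mathbb{KL}(\theta\|\hat\rho)=\int\theta\,\psi(\rho/\hat\rho),\qquad\mathbb J(q)-\mathbb J(\hat q)=\int\theta\,\psi(q/\hat q).$$
The function $\psi$ is nonnegative and vanishes only at 1. This proves (a).

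For (c), the conditional density is proportional to $\rho_i^0/r_i$, where $r_i=u(1)/u_{[d]\setminus i}(1)$. Lemma 4.1 gives $|r_i-1|\le\frac12$, which proves the first assertion. This bound holds throughout the complex ball $\|\kappa\|_*<1$, on which $r_i$ is holomorphic in $\kappa$. Cauchy's estimate along the segment from $\kappa$ to $\kappa'$ gives $|r_i-r_i'|\le\|\kappa-\kappa'\|_*$. Taking logarithms and normalizing each cost a factor of at most 2. ∎

The hypothesis can be checked directly in two standard models. The matched polynomials required below exist for wide priors by Lemma 2.1.

**Corollary 4.8.** Theorem 4.7 applies in each of the following cases.

(i) The moments are those of a density $\rho\propto\prod_i\rho_i(x_i)\prod_B(1+h_B(x_B))$. Here the $\rho_i$ are arbitrary densities with $2n$ finite moments, each $q_i$ is matched to $\rho_i$, and
$$\max_i\sum_{B\ni i}(400\lambda\ell)^{|B|}\|h_B\|_\infty\le1 .$$

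(ii) The moments are those of $\mathcal N(0,I+A)$, where $A$ has zero diagonal and $\max_i\sum_j|A_{ij}|\le\epsilon_0$. All sites have the same univariate data, matched to $\mathcal N(0,1)$, and $\epsilon_0>0$ depends only on those data.

*Proof.* (i) Expand $\prod(1+h_B)$ and group the chosen factors into connected sets $\Gamma$. An unused site has representer 1. Since $\int q_i\rho_i=1$, the functional belonging to $\Gamma$ has a representer of norm at most $\ell^{|\operatorname{supp}\Gamma|}\prod_{B\in\Gamma}\|h_B\|_\infty$. Let $\kappa_X$ be the sum of these representers over $\operatorname{supp}\Gamma=X$. Then $g=cZ(\kappa)$, and Lemma 4.2(ii) with $R=100\lambda\ell$ gives (3).

(ii) The moment functional is that of $\mathcal N(0,I)$ composed with $\prod_{i<j}\exp(A_{ij}\partial_i\partial_j)$. Composition with $\partial_i$ acts on representers as an operator on $U_i$ of some norm $K$. Each exponential is thus the identity plus a two-site operator of norm at most $e^{K^2|A_{ij}|}-1$. Expand as in (i), and use Lemma 4.2(ii) with $R=100\lambda$. ∎

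### F. Priors with dependent coordinates

Keep $P$, $\rho^0$ and the representers as defined by the $\theta_i$. Now let the prior be a positive density
$$\theta=c'Z(h)\prod_i\theta_i,\qquad c'>0,$$
where each $h_B$ is a bounded measurable function of $x_B$.

**Theorem 4.9.** Suppose that $g=cZ(\kappa)$ with $c>0$, and that
$$\max_i\sum_{B\ni i}(17\ell)^{3|B|}\big(\|\kappa_B\|+\|h_B\|_\infty\big)\le1 .$$
Then (1) has a unique solution $\theta/\hat q$. The polynomial $\hat q$ uniquely minimizes $\mathbb J$ and has the properties in Theorem 4.7(b).

*Proof.* We solve $P(Z(h)/u)=Z(\kappa)$ and put $\hat q=c'q^0u/c$.

For a single piece, set $v_B=\kappa_B-Ph_B$. In (6) and in $\varphi_H$, replace the factor of a singleton block $\{a\}$ by $v_{B_a}+h_{B_a}$ whenever $a$ has no incoming edge in $H$. Multiplication by $Z((z^{|B|}h_B))$ corresponds to placing a disjoint family of pieces before a heap. The proof of Lemma 4.3 therefore gives
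$$Z((z^{|B|}h_B))/u(z)=Z(F(z)),\qquad PZ(F(z))=Z((z^{|B|}\kappa_B)).$$

Let $H$ be connected with at least two pieces. Formula (7) acquires a sum over the set $R$ of pieces that carry $h$. The trees are restricted as follows: if $a\in R$ and $(a',a)$ is a link entering $a$, then the smallest member of $\tau$ containing $a$ must not contain $a'$.

Expand these restrictions by inclusion–exclusion. There are at most $2^{|E|}$ terms. Each imposes conditions of the form "every member of $\tau$ containing $a$ contains $a'$". For sets with at least two pieces, such conditions pass to components of intersections, because $a$ and $a'$ are adjacent.

Now let $\tau_i$ record all nonempty traces $T\cap L_i$ with $T\in\tau$, including singletons. Write $P_i$ as an integral operator with kernel $\sum_je_{ij}(x)e^*_{ij}(y)$. Successive projections with the same trace collapse, since $P_i^2=P_i$. Hence $\operatorname{val}(\tau)$ is the integral of the product of the functions on the pieces against $\bigotimes_im_i(\tau_i)$. Here $m_i(\sigma)$ is a $U_i$-valued measure on $\mathbb R^{L_i}$, built from one kernel per bracket, with total variation at most $\ell^{|\sigma|}$.

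Apply the inclusion–exclusion leading to (11) to these measures. In Lemma 4.4, let $\mathcal A$ consist of the singletons and the connected sets that satisfy the imposed conditions and have all their nonempty traces in the $\sigma_i$. Each inner sum is again at most $2^{|E|}$ in modulus.

A maximal bracketing of $r$ pieces now has $2r-1$ brackets. Each site therefore contributes at most $4^{r-1}(1+2\ell)^{2r-1}\le(36\ell^2)^r$. Also $\|v_B\|+\|h_B\|_\infty\le(2\ell)^{|B|}(\|\kappa_B\|+\|h_B\|_\infty)$. Summing over $R$ gives
$$\|v_H\|\le(288\ell^3)^{s(H)}\prod_{a\in H}\big(\|\kappa_{B_a}\|+\|h_{B_a}\|_\infty\big),$$
which holds for single pieces too.

Since $16\cdot288<17^3$, Lemma 4.2(i) applies to $\omega_B=(8\cdot288\ell^3)^{|B|}(\|\kappa_B\|+\|h_B\|_\infty)$. It yields $\sum_{X\ni i}2^{|X|}\|w_X(z)\|\le1$ for $|z|\le2$. The proof of Theorem 4.7(a),(b) now applies. ∎

## V. Error analysis of a truncated surrogate

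We return to product priors. Although $\hat q$ has $(2n+1)^d$ coefficients, local couplings allow a much shorter description. We use the Taylor truncation method of Barvinok and of Patel and Regts [19].

**Theorem 5.1.** In the setting of Theorem 4.7, suppose that $\kappa_B=0$ unless $B$ is connected in a given graph of maximum degree $\Delta\ge1$. Let $0<\varepsilon\le\frac12$ and $M=\lceil\log_2(d/\varepsilon)\rceil$. There is a polynomial $\Psi$ of degree at most $M$ in the functions $e_{ij}(x_i)$ such that
$$e^{-\varepsilon}\le\frac{\hat\rho(x)}{c\,\rho^0(x)\,e^{\Psi(x)}}\le e^{\varepsilon}\qquad\text{for all }x\in\mathbb R^d .$$
It can be computed in $(d/\varepsilon)^{O(\log(2n\Delta))}$ arithmetic operations. The inputs are the $\kappa_B$ with $|B|\le M$ and the univariate projections $P_i(e_{ij_1}\cdots e_{ij_k})$ with $k\le M$.

*Proof.* Let $Q_S(z)=-\log u_S(z)$, with $Q_S(0)=0$. For $|z|\le2$, Lemma 4.1 writes $u(z)$ as a product of $d$ factors within $\frac12$ of 1. Hence $|Q_{[d]}(z)|\le d\log2$. Let $\Psi$ be the sum of its Taylor coefficients up to order $M$. Cauchy's estimates give $|Q_{[d]}(1)-\Psi|\le d2^{-M}\le\varepsilon$.

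To compute $\Psi$, put $\Phi_X=\sum_{S\subseteq X}(-1)^{|X\setminus S|}Q_S$, so that $Q_{[d]}=\sum_X\Phi_X$. As a power series in the couplings, $\Phi_X$ collects the terms whose sets $B$ have union $X$. Therefore $\Phi_X=O(z^{|X|})$.

If $X$ splits into two nonempty parts with no edge between them, each $u_S$ factors accordingly, and $\Phi_X=0$. So only connected sets with $|X|\le M$ contribute. Traversing a spanning tree shows that there are at most $dM\Delta^{2M}$ of them, and enumerates them.

For each such $X$ and each $S\subseteq X$, let $a_m$, $b_m$ and $g_m$ be the Taylor coefficients of $u_S$, $1/u_S$ and $Z_S((z^{|B|}\kappa_B))$. The $g_m$ are obtained from (4). Lemma 4.3 gives $a_0=b_0=1$ and
$$a_m=-g_m-P\sum_{0<k<m}a_kb_{m-k},\qquad b_m=-a_m-\sum_{0<k<m}a_kb_{m-k}.$$
The coefficients of $Q_S$ follow from $Q_S'=-u_S'/u_S$.

Treat the $e_{ij}$ with $i\in S$ and $j\ge1$ as indeterminates. The projection $P$ does not increase total degree, so every coefficient of order $m$ has degree at most $m$. All computations thus take place in a space of dimension at most $\binom{2nM+M}{M}\le(e(2n+1))^M$. The total cost is $d(2n\Delta)^{O(M)}$, as claimed. ∎

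## VI. The surrogate in the filtering recursion

We now give a class of systems in which weak coupling persists from step to step. Assume the following.

1. The initial density is a product. The likelihood of each observation is a product of positive bounded functions of single coordinates.
2. The components of $\eta_t$ are independent, with densities $\rho_i$ that have $2n$ finite moments. Each $q_i$ is matched to $\rho_i$.
3. The component $f_{t,i}$ depends only on the coordinates in a set $N_i\ni i$, and $|f_{t,i}|\le\delta$. We have $|N_i|\le\Delta$, and each site belongs to at most $\Delta$ of the sets $N_i$.

Let $m_i(a)\in U_i$ represent the functional $p\mapsto\int(p(y+a)-p(y))\rho_i(y)\,dy$. It is a polynomial in $a$ that vanishes at 0. Choose $K\ge1$ such that $\|m_i(a)\|\le K|a|$ for all $i$ and $|a|\le1$. This is again a univariate constant.

**Theorem 6.1.** Under these assumptions, let $\delta\le(200\lambda K\Delta8^\Delta)^{-1}$. Then the predicted moments computed by the filter are weakly coupled in every dimension, at every step and for all observations. In particular, every surrogate exists.

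*Proof.* By induction, the current posterior is proportional to $Z(F(x))\,\nu(dx)$, where $\nu$ is a product probability measure. Initially $F=0$. At later steps $F=F(1)$ comes from Lemma 4.3, and (10) gives $\sum_{X\ni j}8^{|X|}\|F_X\|_\infty\le\frac12$. The representer of the predicted moments is the posterior mean of $\prod_i(1+m_i(f_{t,i}(x)))$.

Let $\mathbb A=\bigoplus_{B\subseteq[d]}U_B$ be the formal direct sum, with $U_\emptyset=\mathbb R$ and norm $\sum_B(100\lambda)^{|B|}\|a_B\|$. Multiply components by the tensor product if their index sets are disjoint, and let the product be zero otherwise. This is a commutative Banach algebra. Regarding $m_i$ as an element of the summand $U_{\{i\}}$, put
$$W=\int Z(F(x))\prod_i\big(1+m_i(f_{t,i}(x))\big)\,\nu(dx)\in\mathbb A .$$

Expand the integrand, treating $F_X$ as a letter with base $X$ and $m_i$ as a letter with base $N_i$. Both the integral and the disjointness condition on the $F_X$ factor over connected components. Hence $W=Z(\tilde w)$, where $\tilde w_Y$ is the sum of the integrals of the components with support $Y$.

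The letter $m_i$ has norm at most $100\lambda K\delta$. By the bound on $\delta$, Lemma 4.2(ii) applies with $R=2$ and gives $\sum_{Y\ni j}2^{|Y|}\|\tilde w_Y\|\le\frac12$.

The scalar component $W_\emptyset$ is the positive normalizing constant of the posterior. Put $\kappa=\log(W/W_\emptyset)$, which is a finite series by nilpotence. Expanding $\exp\kappa$ and adding its components shows that the predicted representer is $Z(\kappa)$.

Let $D_i$ retain the components with $B\ni i$. It is a derivation of $\mathbb A$, and $D_i\tilde w_Y=0$ unless $i\in Y$. By Lemma 4.1,
$$\sum_{B\ni i}(100\lambda)^{|B|}\|\kappa_B\|=\|D_i\kappa\|=\Big\|\sum_{Y\ni i}(D_i\tilde w_Y)\frac{Z_{[d]\setminus Y}(\tilde w)}{Z(\tilde w)}\Big\|\le\tfrac12 .$$
Thus (3) holds, and Theorem 4.7 supplies the next surrogate. ∎

## VII. Coordinatewise degree versus total degree: a discussion

It is tempting to reduce the number of parameters by matching only the moments of bounded total degree. This destroys the dimension-free result, even for independent coordinates.

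Take $\theta=\mathcal N(0,s^2I)$ with $s>1$ and $d\ge3$. Prescribe the moments of $\mathcal N(0,I)$ of total degree at most 2, and suppose that $\theta/q$ matches them for a nonnegative quadratic $q$. Two such solutions satisfy $\int\theta(q/q'+q'/q)=2$, so $q$ is unique. By orthogonal invariance, $q=a+b|x|^2$ with $a,b\ge0$.

The density proportional to $\theta/|x|^2$ has $\mathbb E|x|^2=(d-2)s^2$. Since $|x|^2/q$ is nondecreasing in $|x|$, the same moment of $\theta/q$ is at least as large. It must equal $d$, so no solution exists once $d>2s^2/(s^2-1)$.

By contrast, Corollary 4.8 solves the problem with the full index set of [1] in every dimension, for one fixed sufficiently large $s$. The tensor product structure gives existence, and Theorem 5.1 reduces the number of parameters afterwards.

## VIII. Conclusion

For weakly coupled moments and product or weakly coupled priors, the surrogate of Wu and Lindquist exists in every dimension, is unique, and has a positive definite Gram matrix. The admissible coupling per coordinate depends only on univariate data. For product priors, we also obtained a polynomial-time approximation on graphs of bounded degree, and existence at every filtering step for local systems with small drift.

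The constants are not optimized, but Proposition 3.2 shows that a restriction on the coupling is unavoidable. Theorem 5.1 concerns a single fitting step. We have not estimated the distance between the surrogate and the exact filter.
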